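\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Impulse Dividends and Capital Injection for Spectrally Negative
L\'evy Risk Processes under Convex Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurer pays dividends at a fixed cost per payment and is kept solvent by
capital injections at a proportional cost. For a spectrally negative L\'evy
reserve, a two-threshold dividend rule with reflection at zero is known to be
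optimal. We extend this result to an insurer who also controls drift,
volatility and claim sizes dynamically, for instance by reinsurance and
investment. The menu of actions is assumed convex, with volatility and claim
sizes affine and mean income concave in the action. The coefficients satisfy
uniform bounds, and some action must allow the reserve to rise. No shape or
smoothness condition is placed on the claim distribution. We prove that one
pair of thresholds yields the optimal value from every initial reserve, once
the supremum over risk controls is taken. For compact menus with continuous
coefficients and finite claim intensity, a feedback control attains this
supremum if the volatility is uniformly positive, or if it vanishes and the net
premium is uniformly positive. Explicit examples show that the two-threshold
rule can fail with upward jumps, and also with a non-convex menu.
\end{abstract}

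\section{Introduction}\label{sec:1}

This paper studies \emph{impulse dividend and capital injection} (IDCI)
strategies for an insurance company that also manages its risk. At each moment
the company selects an action, such as a reinsurance treaty together with an
investment. Under a fixed action the reserve is a \emph{spectrally negative
L\'evy} (SNL) process. Every dividend carries a fixed cost, and shareholders
must cover every deficit at a proportional cost. We ask whether the optimal
dividend rule is still of $(z_1,z_2)$ type, which means paying the reserve down
to $z_1$ whenever it is at or above $z_2$.

Much is known when there is no risk control. For SNL processes, Avram,
Palmowski and Pistorius \cite{APP} solved the problem with injections and no
fixed cost, and Loeffen \cite{Lo} treated a fixed cost without injections.
Wang, Wang and Wu \cite[Theorem 4.8]{WWW} combined the two features. They proved
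that a $(z_1,z_2)$ strategy with reflection at $0$ is optimal if the scale
function is piecewise $C^1$; see \cite{WWCW} for the journal version. Junca,
Moreno-Franco and P\'erez \cite{JMP} independently reached this conclusion under
a related smoothness assumption, and showed that the best pair of thresholds is
unique. Later work covers periodic payment dates \cite{MP} and, without a fixed
cost, two-sided jumps \cite{No21}, Markov additive processes \cite{No26} and
optional injections \cite{LP}. In these papers the company cannot influence the
law of the risk process.

With risk control and fixed costs, the threshold results known to us concern
diffusion models; see Cadenillas, Choulli, Taksar and Zhang \cite{CCTZ}, Peng,
Chen and Guo \cite{PCG}, and the recent paper of Wang, Xu and Yan \cite{WXY}.
There the \emph{Hamilton--Jacobi--Bellman} (HJB) equation reduces to an ordinary
differential equation. For compound Poisson claims with dynamic reinsurance,
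Azcue and Muler \cite{AM} showed that band strategies are optimal when there
are neither injections nor fixed costs. Wei, Yang and Wang \cite{WYW} described
the value of an impulse problem by a quasi-variational inequality, and
Aljaberi, Khedher and Mnif \cite{AKM} studied injections at a proportional
cost. We know of no result that identifies the impulse dividend rule under
dynamic control of arbitrary claims.

Our starting point is \cite{WWW}. We assume that the coefficients are uniformly
bounded, that there are no upward jumps, that the menu is convex, and that some
action lets the reserve rise; see (A1)--(A3) below. The contributions are as
follows.
\begin{enumerate}
\item[(i)] One $(z_1,z_2)$ rule, with the supremum taken over risk controls,
gives the optimal value from every initial reserve, and the value function is
first concave and then convex (Theorem \ref{main}). The claim measure may have
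atoms or infinite activity, and the volatility may vanish. The theorem of
\cite{WWW} is the case of a single action (Corollary \ref{source}).
\item[(ii)] For compact menus with continuous coefficients, a feedback control
attains the supremum in non-degenerate jump-diffusion models and in
Cram\'er--Lundberg models with uniformly positive net premium (Proposition
\ref{attain}). In the remaining cases we construct nearly optimal risk controls
and do not claim attainment.
\item[(iii)] The theorem becomes false if upward jumps are allowed, and also if
the menu is not convex (Examples \ref{up} and \ref{nonconvex}).
\end{enumerate}

The proofs in \cite{WWW,JMP} rest on scale functions, which are unavailable for
our nonlinear equation. The other standard tool, Scarf's $K$-convexity
\cite{Sc}, need not survive an optimization that affects the noise, as Chen and
Simchi-Levi \cite{CS} showed in an inventory model. Our main step, Lemma
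\ref{three}, uses an inequality of Scarf's type only when one of its points
lies below the lower threshold. This is enough because the reserve cannot jump
upwards. Several other devices are borrowed. Lemma \ref{conc} adapts Korevaar's
concavity maximum principle \cite{Ko}. Solving an HJB equation for its highest
derivative is common in risk theory \cite{Sch}. Fixing the thresholds by an
area condition goes back to the diffusion case \cite{JS,CCTZ}.

Section \ref{sec:2} sets up the problem. Section \ref{sec:3} introduces the
$(z_1,z_2)$ strategies and finds the thresholds when the volatility is
non-degenerate. Section \ref{sec:4} proves optimality and removes that
restriction. Section \ref{sec:5} contains the examples.

\section{Formulation of the optimization problem}\label{sec:2}

Let $\nu$ be a $\sigma$-finite measure on a Polish space $E$ of claim types,
and let $A$ be a measurable space of actions. An action $a$ determines a mean
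income rate $\mu(a)\in\R$, a volatility $\sigma(a)\in\R^d$, and the amount
$r(a,e)$ that the insurer pays on a claim of type $e$. These maps are
measurable, and we assume the following.
\begin{enumerate}
\item[(A1)] $\mu$ and $\sigma$ are bounded, and $0\le r(a,e)\le\rho(e)$ for a
function $\rho$ with $K:=\int(\rho\wedge\rho^2)\dd\nu<\infty$.
\item[(A2)] $A$ is a convex subset of a vector space, $\mu$ is concave, and
$\sigma$ and all $r(\cdot,e)$ are affine.
\item[(A3)] For some $a^\uparrow\in A$, the L\'evy process \eqref{X} with
$a_s\equiv a^\uparrow$ does not have non-increasing paths.
\end{enumerate}

A strategy $\pi$ is defined on a filtered probability space that satisfies the
usual conditions. The space carries a $d$-dimensional Brownian motion $B$ and a
Poisson random measure $N$ with intensity $\mathrm{d}s\,\nu(\mathrm{d}e)$, both
relative to the filtration. The strategy has three components:
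\begin{itemize}
\item a predictable $A$-valued process $(a_s)$, called the \emph{risk control};
\item stopping times $\tau_1\le\tau_2\le\cdots$, possibly infinite and tending
to $\infty$, with $\mathcal F_{\tau_n}$-measurable dividends $\eta_n\ge0$;
\item a non-decreasing c\`adl\`ag adapted injection process $R$, with $R(0-)=0$.
\end{itemize}
Write $\overline N$ for the compensated measure, and set
\begin{equation}\label{X}
X(t)=\int_0^t\mu(a_s)\dd s+\int_0^t\sigma(a_s)\cdot\mathrm{d}B(s)
-\int_0^t\!\!\int_E r(a_s,e)\,\overline N(\mathrm{d}s,\mathrm{d}e).
\end{equation}
The reserve started from $x\ge0$ is
\[
U(t)=x+X(t)-D(t)+R(t),\qquad D(t)=\sum_{\tau_n\le t}\eta_n .
\]
Splitting $E$ into $\{\rho\le1\}$ and $\{\rho>1\}$ and using Doob's inequality
gives a constant $C$ such that, for every risk control and stopping time $\tau$,
\begin{equation}\label{mom}
\E\Big[\sup_{s\le h}|X(\tau+s)-X(\tau)|\,\Big|\,\mathcal F_\tau\Big]
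\le C(\sqrt h+h)\quad\text{on }\{\tau<\infty\}.
\end{equation}

Fix a discount rate $q>0$, a transaction cost $c>0$ and a unit injection cost
$\phi>1$. A strategy is \emph{admissible} if $U\ge0$ and
$\E\int_0^\infty\ee^{-qt}\dd R(t)<\infty$. Stieltjes integrals include their
finite endpoints, and a term discounted by $\ee^{-q\infty}$ is zero. Define
\[
V_\pi(x)=\E\Big[\sum_{n\ge1}\ee^{-q\tau_n}(\eta_n-c)
-\phi\int_0^\infty\ee^{-qt}\dd R(t)\Big],
\qquad V(x)=\sup_{\pi\text{ admissible}}V_\pi(x).
\]
We extend $V$ by $V(x)=V(0)+\phi x$ for $x<0$.

Since $D\le x+X+R$, integration by parts shows that the discounted dividends
are integrable, and that the payoff is at most
\[
x+q\int_0^\infty\ee^{-qt}X(t)\dd t-(\phi-1)\int_0^\infty\ee^{-qt}\dd R(t).
\]
Hence $V_\pi(x)$ is well defined in $[-\infty,\,x+\sup\mu/q]$. The same bound
shows that finite but non-integrable discounted injections give the value
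$-\infty$, so nothing is lost by excluding them.

If $A$ is a single point, $E=(0,\infty)$ and $r(a,e)=e$, then $X$ is an
arbitrary SNL process with finite mean, and we have the problem of \cite{WWW}.
That paper uses the left-continuous version of $D$, which gives the same payoff.

\section{The $(z_1,z_2)$ type strategy and its thresholds}\label{sec:3}

For a risk control and an initial reserve $x$, the process reflected at $0$ is
\[
Y(t)=x+X(t)+L(t),\qquad L(t)=\sup_{s\le t}\,(-x-X(s))^+ .
\]
Let $0\le z_1<z_2$ and $T=\inf\{t\ge0:Y(t)\ge z_2\}$. If $x<z_2$, then
$Y(T)=z_2$ on $\{T<\infty\}$, because $Y$ has no upward jumps. The
\emph{$(z_1,z_2)$ strategy} attached to the risk control injects $L$ up to time
$T$, pays the reserve down to $z_1$ at $T$, and repeats this cycle.

By \eqref{mom} and Markov's inequality, there is $\beta<1$, independent of the
risk control, that bounds the conditional mean discount factor over any cycle
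starting from $z_1$. So the discounted dividends and transaction costs are
integrable. Since $R\le z_2+|X|+D$, the strategy is admissible and its value is
finite. We write $V_{z_1}^{z_2}(x)$ for the supremum of this value over all
risk controls.

Call a risk control \emph{canonical} if it is a non-anticipating functional of
$B$, $N$ and possibly a further independent Brownian motion. Such a control can
be restarted at a stopping time by shifting the noise. The first result reduces
the study of $V_{z_1}^{z_2}$ to a single cycle.

\begin{prop}\label{cycle}
Let $G:[0,\infty)\to\R$ satisfy $G(x)=G(z_1)+x-z_1-c$ for $x\ge z_2$. Suppose
that for all $x\in[0,z_2)$ and $\zeta>0$ some canonical risk control gives
\begin{equation}\label{one}
\E\Big[\ee^{-qT}G(z_2)-\phi\int_0^T\ee^{-qs}\dd L(s)\Big]\ge G(x)-\zeta .
\end{equation}
Then $V_{z_1}^{z_2}\ge G$ on $[0,\infty)$.
\end{prop}

\begin{proof}
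In each cycle use the control that \eqref{one} provides for its starting point,
and let $v(x)$ be the resulting value. By the strong Markov property of the
noise,
\[
G(x)-v(x)\le\zeta+\E[\ee^{-qT}]\,\big(G(z_1)-v(z_1)\big),\qquad x<z_2 .
\]
For $x\ge z_2$ we have $G(x)-v(x)=G(z_1)-v(z_1)$. Taking $x=z_1$ gives
$G(z_1)-v(z_1)\le\zeta/(1-\beta)$. Hence $G-v\le\zeta+\zeta/(1-\beta)$, and
$\zeta$ is arbitrary.
\end{proof}

In the rest of this section we assume in addition that
\begin{equation}\label{ell}
s_0:=\inf_{a\in A}|\sigma(a)|^2>0,
\end{equation}
and we put $s_1=\sup_a|\sigma(a)|^2$. For $x\ge0$ define
\[
\A_af(x)=\mu(a)f'(x)+\tfrac12|\sigma(a)|^2f''(x)
+\int_E\big[f(x-r(a,e))-f(x)+r(a,e)f'(x)\big]\,\nu(\mathrm{d}e),
\]
where $f''(0)$ means $f''(0+)$. Suppose that $f$ is affine on $(-\infty,0]$ and
that $f'$ is locally Lipschitz on $\R$. By Taylor's formula the integral then
converges absolutely and equals $\int_0^xf''(x-y)k_a(y)\dd y$, where
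\begin{equation}\label{k}
k_a(y)=\int(r(a,e)-y)^+\nu(\mathrm{d}e)\le k(y):=\int(\rho-y)^+\dd\nu,
\qquad \int_0^\ell k(y)\dd y\le K(1+\ell).
\end{equation}
The following family of functions takes the place of the scale functions.

\begin{lem}\label{exist}
For each $\theta\in\R$ there is a unique
$H_\theta\in C^1(\R)\cap C^2[0,\infty)$ such that
\begin{equation}\label{hjb}
H_\theta(x)=\theta+\phi x\quad(x\le0),\qquad
\sup_{a\in A}\A_aH_\theta(x)=qH_\theta(x)\quad(x\ge0).
\end{equation}
For every $\ell>0$, the map $\theta\mapsto H_\theta$ is continuous into
$C^2[0,\ell]$, and the functions $\A_aH_\theta$, $a\in A$, are uniformly bounded
and equicontinuous on $[0,\ell]$. If $\theta>\theta'$, then
$H_\theta'>H_{\theta'}'$ on $(0,\infty)$.
\end{lem}

\begin{proof}
For $w\in C[0,\ell]$ put $H(x)=\theta+\phi x+\int_0^x y\,w(x-y)\dd y$, so that
$H''=w$. Since $s_0\le|\sigma|^2\le s_1$, equation \eqref{hjb} on $[0,\ell]$ is
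equivalent to $w=\Psi w$, where
\[
\Psi w(x)=\inf_{a\in A}\frac{2}{|\sigma(a)|^2}
\Big\{qH(x)-\mu(a)H'(x)-\int_0^xw(x-y)k_a(y)\dd y\Big\}.
\]
Extend $w$ by zero to the negative axis. The convolutions at $x$ and $x'$
differ by at most $\int_0^\ell|w(x-y)-w(x'-y)|k(y)\dd y$, which does not depend
on $a$ and tends to $0$ as $x'\to x$. This gives the equicontinuity, and shows
that $\Psi w$ is continuous. Moreover,
\[
|\Psi w-\Psi\tilde w|(x)\le\frac2{s_0}\int_0^x|w-\tilde w|(x-y)
\big(qy+\sup|\mu|+k(y)\big)\dd y .
\]
For large $\lambda$, therefore, $\Psi$ is a contraction in the norm
$\sup_{[0,\ell]}\ee^{-\lambda x}|w(x)|$, uniformly in $\theta$. It is also
Lipschitz in $\theta$. Existence, uniqueness and continuous dependence follow.

Let $\Delta=H_\theta-H_{\theta'}$. Then $\Delta'(0)=0$ and
$\Delta''(0)\ge2q(\theta-\theta')/s_1>0$. Suppose that $\Delta'$ has a first
positive zero $x$. Then $\Delta''(x)\le0$ and $\Delta$ is non-decreasing on
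$(-\infty,x]$, so $\A_a\Delta(x)\le0$ for all $a$. By \eqref{hjb},
$q\Delta(x)\le0$. This contradicts $\Delta(x)\ge\theta-\theta'>0$.
\end{proof}

We next determine the shape of $H=H_\theta$. If $H'(x)=\gamma$ and
$f(y)=H(y)-\gamma y$, then
\begin{equation}\label{slope}
\A_aH(x)=\gamma\mu(a)+\tfrac12|\sigma(a)|^2H''(x)
+\int\big[f(x-r(a,e))-f(x)\big]\,\nu(\mathrm{d}e).
\end{equation}
Call $\gamma\notin\{0,\phi\}$ \emph{regular} if $H''\ne0$ at every point where
$H'=\gamma$. By Sard's theorem almost every $\gamma$ is regular. For regular
$\gamma$, the function $H'-\gamma$ has finitely many zeros in each bounded
interval and changes sign at each of them.

\begin{lem}\label{outer}
(a) If $H'(y)>\phi$, then $H'$ is non-decreasing on $[y,\infty)$.
(b) If $H'(y)<0$, then $H'$ is non-increasing on $[y,\infty)$.
\end{lem}

\begin{proof}
If (a) fails, there are $y_1<y_2$ with $H'(y_1)>\phi\vee H'(y_2)$. Choose a
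regular $\gamma$ between these two values, and let $x_0<x_1$ be the first two
zeros of $H'-\gamma$. Then $f(y)=H(y)-\gamma y$ decreases on $(-\infty,x_0]$
and increases on $[x_0,x_1]$. We claim that
\[
f(x_1-u)-f(x_1)\le f(x_0-u)-f(x_0),\qquad u\ge0 .
\]
If $x_1-u\ge x_0$, the left side is at most $0$ and the right side is at least
$0$. Otherwise $f(x_1-u)\le f(x_0-u)$ and $f(x_1)\ge f(x_0)$. This proves the
claim. Also $H''(x_1)\le0\le H''(x_0)$. So \eqref{slope} and \eqref{hjb} give
$H(x_1)\le H(x_0)$, although $H'>\gamma>0$ on $(x_0,x_1)$.

If (b) fails, we find in the same way a regular $\gamma<0$ for which $f$
increases on $(-\infty,x_0]$ and decreases on $[x_0,x_1]$. All the inequalities
are reversed. We obtain $H(x_1)\ge H(x_0)$, although $H'<\gamma<0$ on
$(x_0,x_1)$.
\end{proof}

\begin{lem}\label{conc}
Let $0<\gamma<\phi$, and suppose that $z$ is the first point at which
$H'=\gamma$. Then $H$ is concave on $(-\infty,z]$.
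\end{lem}

\begin{proof}
By Lemma \ref{outer}(a), $\gamma<H'\le\phi$ on $(-\infty,z)$. Let a bar denote
the average of two quantities, and put
\[
\Phi(x_1,x_2)=H(x_1)+H(x_2)-2H(\bar x),\qquad x_1,x_2\le z .
\]
It suffices to show that $\Phi\le0$. We have
$\partial_i\Phi=H'(x_i)-H'(\bar x)\ge0$ when $x_i\le0$. So $\Phi$ attains its
maximum over $(-\infty,z]^2$ at a point $(x_1,x_2)\in[0,z]^2$.

Suppose that this maximum is positive. By symmetry we may take $x_1<x_2$. Then
$x_2<z$, since $\partial_2\Phi(x_1,z)<0$. Hence the gradient vanishes, and
\[
H'(x_1)=H'(x_2)=H'(\bar x)=:p>0 .
\]
If $v_1\ge0$, the map $t\mapsto\Phi(x_1+tv_1,x_2+tv_2)$ is $C^2$ for small
$t\ge0$, even when $x_1=0$. Therefore
\[
v_1^2H''(x_1)+v_2^2H''(x_2)-2\bar v^2H''(\bar x)\le0 .
\]
The form is even, so this holds for all $(v_1,v_2)\in\R^2$.

Take $a_1,a_2\in A$ and consider
$\A_{a_1}H(x_1)+\A_{a_2}H(x_2)-2\A_{\bar a}H(\bar x)$. Its drift part is
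$p(\mu(a_1)+\mu(a_2)-2\mu(\bar a))\le0$. Its diffusion part is non-positive by
the last display, applied to each coordinate of the affine map $\sigma$. In its
jump part the compensating terms cancel, because $r$ is affine. What remains is
\[
\int\big[\Phi(x_1-r(a_1,e),\,x_2-r(a_2,e))-\Phi(x_1,x_2)\big]\,\nu(\mathrm{d}e)\le0 .
\]
Thus $\A_{a_1}H(x_1)+\A_{a_2}H(x_2)\le2qH(\bar x)$. Taking suprema over $a_1$
and $a_2$ gives $\Phi(x_1,x_2)\le0$, a contradiction.
\end{proof}

The next lemma is the main step. It compares three reserve levels by mixing the
actions used at the outer two.

\begin{lem}\label{three}
Let $\gamma>0$ and $0<z<z'$ with $H'(z)=H'(z')=\gamma$. Suppose that $H$ is
concave on $(-\infty,z]$ and that $H'\le\gamma$ on $[z,z']$. Put
\[
F(x)=H(x\wedge z')+\gamma(x-z')^+,\qquad \delta=\int_z^{z'}(\gamma-H'(y))\dd y .
\]
Then
\[
\sup_{a\in A}(\A_a-q)F(x)\le-q\delta\,\frac{x-z'}{z'-z},\qquad x>z'.
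\]
\end{lem}

\begin{proof}
Write $F=l+g$, where $l(y)=H(z')+\gamma(y-z')$. The function $g$ is concave and
non-decreasing on $(-\infty,z]$, non-increasing on $[z,\infty)$, and zero on
$[z',\infty)$. Its maximum is $g(z)=\delta$. We first show that
\begin{equation}\label{scarf}
g(ty+(1-t)y_1)\ge t\,g(y)+(1-t)\big(g(y_1)-\delta\big),
\qquad y\in\R,\ \ y_1\le z,\ \ 0<t<1 .
\end{equation}
Let $y_t=ty+(1-t)y_1$. If $y_t\le z$, use the concave majorant
$g(\cdot\wedge z)$ of $g$, which agrees with $g$ at $y_t$. It gives
$g(y_t)\ge tg(y)+(1-t)g(y_1)$. If $y_t>z$, then $y>y_t$, so
$g(y_t)\ge g(y)\ge tg(y)$, while $g(y_1)\le\delta$. This proves \eqref{scarf}.

Fix $x>z'$, $a\in A$ and $\zeta>0$. Since $g$ vanishes near $x$,
\[
\Gamma:=(\A_a-q)F(x)=\gamma\mu(a)+\int g(x-r(a,e))\,\nu(\mathrm{d}e)-ql(x).
\]
Since $H''(z)\le0$, equations \eqref{hjb} and \eqref{slope} at $z$ give
$a_1\in A$ with
\[
\gamma\mu(a_1)+\int\big[g(z-r(a_1,e))-\delta\big]\,\nu(\mathrm{d}e)-ql(z)
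\ge q\delta-\zeta .
\]
Since $H''(z')\ge0$, the same equations at $z'$ give, for every $a'\in A$,
\[
\gamma\mu(a')+\int g(z'-r(a',e))\,\nu(\mathrm{d}e)-ql(z')\le0 .
\]
Choose $t=(z'-z)/(x-z)$ and $a'=ta+(1-t)a_1$. Then
\[
z'-r(a',e)=t\big(x-r(a,e)\big)+(1-t)\big(z-r(a_1,e)\big).
\]
As $r\ge0$, we may apply \eqref{scarf} with $y_1=z-r(a_1,e)$ and integrate
against $\nu$. Since $\mu$ is concave and $l$ is affine, the three relations
above yield $0\ge t\Gamma+(1-t)(q\delta-\zeta)$. Now let $\zeta\downarrow0$.
\end{proof}

\begin{prop}\label{shape}
For every $\theta$ there is $m\in[0,\infty]$ such that $H_\theta'$ is
non-increasing to the left of $m$ and non-decreasing to the right of $m$.
Moreover, if $0\le H_\theta'\le M$ on $[0,\ell]$, then
\begin{equation}\label{growth}
q\int_0^\ell|H_\theta(x)|\dd x\le C_0M(1+\ell),\qquad C_0=\sup|\mu|+s_1+2K .
\end{equation}
\end{prop}

\begin{proof}
For the first claim it suffices to exclude points $y_1<y_2<y_3$ with
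$H'(y_2)>H'(y_1)\vee H'(y_3)$. Given such points, choose a regular $\gamma$
between these two values. Lemma \ref{outer} rules out $\gamma>\phi$ and
$\gamma<0$, so $0<\gamma<\phi=H'(0)$. Then $H'-\gamma$ has at least three
zeros. Let $z<z'<z''$ be the first three.

By Lemma \ref{conc}, Lemma \ref{three} applies to $z$ and $z'$, with
$\delta>0$. The function $\Delta=H-F$ vanishes on $(-\infty,z']$ and increases
on $[z',z'']$. Also $\Delta'(z'')=0$ and $\Delta''(z'')\le0$. Hence
$(\A_a-q)\Delta(z'')\le0$ for all $a$, and we reach the contradiction
\[
0=\sup_a(\A_a-q)H(z'')\le\sup_a(\A_a-q)F(z'')<0 .
\]

If $0\le H'\le M$ on $[0,\ell]$, the first claim gives
$\int_0^\ell|H''|\le2M$. By \eqref{hjb},
\[
q|H(x)|\le M\sup|\mu|+\tfrac12s_1|H''(x)|+\int_0^x|H''(x-y)|k(y)\dd y .
\]
Integrating over $[0,\ell]$ and using \eqref{k} gives \eqref{growth}.
\end{proof}

The constant $C_0$ does not involve $s_0$. This will allow us to remove
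\eqref{ell} later. We can now select the thresholds.

\begin{prop}\label{thr}
Under \eqref{ell} there is a unique $\theta^*$ such that
\begin{equation}\label{area}
I(\theta^*)=c,\qquad\text{where}\quad
I(\theta)=\int_0^\infty\big(1-H_\theta'(x)\big)^+\dd x .
\end{equation}
The set $\{H_{\theta^*}'<1\}$ is an interval $(z_1,z_2)$ with $z_1>0$ and
$z_1+c\le z_2<\infty$, and it contains the point $m$ of Proposition
\ref{shape}. Moreover, $0\le H_{\theta^*}'\le\phi$ on $[0,z_2]$.
\end{prop}

\begin{proof}
The set $S=\{\theta:I(\theta)\le c\}$ is closed, by Fatou's lemma. If
$q\theta>\phi\sup\mu$, then $H_\theta''(0)>0$, so $I(\theta)=0$ by Lemma
\ref{outer}(a). Thus $S$ is not empty. For $\theta\in S$, Lemma \ref{outer}(b)
gives $H_\theta'\ge0$.

If $\theta\in S$ and $\theta\le0$, Lemma \ref{exist} gives
$H_\theta'\le M:=\max_{[0,1]}H_0'$ on $[0,1]$. Then \eqref{growth} gives
$|\theta|\le M+2C_0M/q$. So $S$ has a least element $\theta^*$.

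We have $H_{\theta^*}(x)\ge\theta^*+x-c$ for $x\ge0$. By \eqref{growth},
$H_{\theta^*}'$ is therefore unbounded, and $H_{\theta^*}'(\ell)>\phi$ for some
$\ell$. This inequality persists for $\theta$ near $\theta^*$. For such
$\theta$, Lemma \ref{outer}(a) shows that the integrand in \eqref{area} vanishes
beyond $\ell$. Hence $I$ is continuous at $\theta^*$. Since $I>c$ to the left of
$\theta^*$, we get $I(\theta^*)=c$. Uniqueness follows from the strict
comparison in Lemma \ref{exist}. The other claims follow from Proposition
\ref{shape}, together with $H_{\theta^*}'(0)=\phi>1$ and $H_{\theta^*}'\ge0$.
\end{proof}

\section{Characterization of the optimal strategy}\label{sec:4}

We first verify the candidate of Section \ref{sec:3}. In the next two lemmas we
assume \eqref{ell}, take $\theta^*,z_1,z_2$ from Proposition \ref{thr}, and set
\begin{equation}\label{F}
F(x)=H_{\theta^*}(x\wedge z_2)+(x-z_2)^+ .
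\end{equation}
Then $0\le F'\le\phi$. By \eqref{area}, $F(y)-F(x)\ge y-x-c$ for $y\ge x\ge0$,
with equality if $x=z_1$ and $y\ge z_2$. By \eqref{hjb} and Lemma \ref{three}
with $\gamma=1$,
\begin{equation}\label{super}
(\A_a-q)F(x)\le0,\qquad a\in A,\quad x\in[0,\infty)\setminus\{z_2\}.
\end{equation}

\begin{lem}[Verification]\label{ver}
Under \eqref{ell}, $V\le F$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Take an admissible strategy. Since $F'$ is Lipschitz, It\^o's formula holds for
$F(U)$ \cite[Theorem IV.71]{Pr}. By \eqref{ell} and the occupation times
formula, $U$ spends zero time in $\{0,z_2\}$.

At a jump time, apply first the jump of $X$, then the injection, and then the
dividends. An injection raises $F$ by at most $\phi$ times its size. A dividend
$\eta_n$ moves the reserve between non-negative levels, so it lowers $F$ by at
least $\eta_n-c$. Therefore
\begin{multline}\label{ito}
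\ee^{-qt}F(U(t))+\sum_{\tau_n\le t}\ee^{-q\tau_n}(\eta_n-c)
-\phi\int_0^t\ee^{-qs}\dd R(s)\\
\le F(x)+\int_0^t\ee^{-qs}(\A_{a_s}-q)F(U(s))\dd s+\mathcal M(t).
\end{multline}
Here $\mathcal M$ is a sum of integrals against $B$ and $\overline N$, whose
integrands are bounded by $\phi\sqrt{s_1}\,\ee^{-qs}$ and
$\phi\rho(e)\ee^{-qs}$. By (A1), it is a uniformly integrable martingale. Take
expectations, use \eqref{super} and $F(U(t))\ge F(0)$, and let $t\to\infty$.
Monotone convergence, applied separately to dividends, transaction costs and
injections, gives $V_\pi(x)\le F(x)$.
\end{proof}

Equality holds in \eqref{ito} if capital is injected only to reflect the
reserve at $0$, and every dividend takes the reserve from $[z_2,\infty)$ to
$z_1$.

\begin{lem}\label{near}
Assume \eqref{ell}. For $x\in[0,z_2)$ and $\zeta>0$ there is a canonical risk
control such that, for every stopping time $\tau\le T$,
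\[
\E\Big[\ee^{-q\tau}F(Y(\tau))-\phi\int_0^\tau\ee^{-qs}\dd L(s)\Big]\ge F(x)-\zeta .
\]
\end{lem}

\begin{proof}
Write $H=H_{\theta^*}$. By \eqref{hjb} and equicontinuity, there are a Borel map
$\alpha:[0,z_2]\to A$ with finitely many values and a number $\delta>0$ such that
\[
(q-\A_{\alpha(y)})H(y')\le q\zeta/2
\qquad\text{for }y,y'\in[0,z_2],\ |y-y'|\le\delta .
\]
Given $h>0$, define recursively $a_s=\alpha(Y(jh)\wedge z_2)$ for
$s\in(jh,(j+1)h]$. For such $s$, \eqref{mom} bounds the probability of
$\{|Y(s)-Y(jh)|>\delta\}$ by $2C(\sqrt h+h)/\delta$. The functions $(q-\A_a)H$
are non-negative and uniformly bounded on $[0,z_2]$. For small $h$ it follows
that
\[
\E\int_0^\tau\ee^{-qs}(q-\A_{a_s})H(Y(s))\dd s\le\zeta
\qquad\text{for all }\tau\le T .
\]
Apply \eqref{ito}, with equality, to $U=Y$ and $R=L$, and stop at $\tau$.
\end{proof}

We now state the main result. It does not require \eqref{ell}.

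\begin{thm}\label{main}
Assume (A1)--(A3). There are numbers $0\le z_1\le m\le z_2<\infty$, with
$z_2-z_1\ge c$, for which the following hold.
\begin{enumerate}
\item[(i)] $V(x)=V_{z_1}^{z_2}(x)$ for every $x\ge0$.
\item[(ii)] $V$ is concave on $[0,m]$ and convex on $[m,\infty)$. The function
$V(x)-x$ is non-decreasing on $[0,z_1]$ and non-increasing on $[z_1,z_2]$, and
$V(x)=V(z_1)+x-z_1-c$ for $x\ge z_2$.
\item[(iii)] If \eqref{ell} holds, one can take the thresholds of Proposition
\ref{thr}, and $V$ is given by \eqref{F}.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the non-degenerate case.} Assume \eqref{ell}. Lemma \ref{near}
with $\tau=T$ and Proposition \ref{cycle} give $F\le V_{z_1}^{z_2}\le V$. Lemma
\ref{ver} gives $V\le F$. This proves (i) and (iii). Part (ii) follows from
Propositions \ref{shape} and \ref{thr}.

\emph{Step 2: the thresholds in general.} For $0<\varepsilon\le1$ replace
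$\sigma(a)$ by $(\sigma(a),\varepsilon)\in\R^{d+1}$. This adds
$\varepsilon B^0$ to $X$, where $B^0$ is an independent Brownian motion. Step 1
applies to the new model, whose objects we mark with a superscript
$\varepsilon$. Put
\[
B^*(t)=\sup_{s\le t}|B^0(s)|,\qquad
\Theta=q\int_0^\infty\ee^{-qs}B^*(s)\dd s=\int_0^\infty\ee^{-qs}\dd B^*(s).
\]
Then $\E\Theta<\infty$ and $\ee^{-qt}B^*(t)\le\Theta$ for all $t$.

Take an admissible strategy for either model, adjoining $B^0$ to the
probability space if necessary. If we add $\varepsilon B^*$ to its injections,
it becomes admissible for the other model. Hence
\begin{equation}\label{stab}
\sup_x|V^\varepsilon(x)-V(x)|\le\varepsilon\phi\,\E\Theta .
\end{equation}
On $[0,z_2^\varepsilon]$ we have $V^\varepsilon(x)\ge V^\varepsilon(0)+x-c$.
So \eqref{growth}, with $M=\phi$ and $\ell=z_2^\varepsilon$, bounds
$z_2^\varepsilon$ uniformly in $\varepsilon$. From now on let
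$\varepsilon\downarrow0$ along a sequence for which
$(z_1^\varepsilon,m^\varepsilon,z_2^\varepsilon)$ converges, and call the limit
$(z_1,m,z_2)$. The inequality $z_2-z_1\ge c$ and part (ii) pass to the limit by
\eqref{stab}.

\emph{Step 3: optimality in general.} By Proposition \ref{cycle} it remains to
prove \eqref{one} with $G=V$. Fix $x<z_2$, so that $x<z_2^\varepsilon$ for small
$\varepsilon$. Take the control of Lemma \ref{near} in the perturbed model, with
$\zeta=\varepsilon$. Use the same process $(a_s)$ in the original model, where
it is canonical, and put $\tau=T\wedge T^\varepsilon$.

The definition of reflection gives $|L-L^\varepsilon|\le\varepsilon B^*$ and
$|Y-Y^\varepsilon|\le2\varepsilon B^*$. Integration by parts gives
$|\int_0^\tau\ee^{-qs}\dd(L-L^\varepsilon)|\le2\varepsilon\Theta$. Since
$V^\varepsilon$ is $\phi$-Lipschitz, Lemma \ref{near} and \eqref{stab} yield
\begin{equation}\label{upto}
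\E\Big[\ee^{-q\tau}V(Y(\tau))-\phi\int_0^\tau\ee^{-qs}\dd L(s)\Big]
\ge V(x)-O(\varepsilon).
\end{equation}
Moreover, on $\{\tau<\infty\}$,
\begin{equation}\label{close}
0\le z_2-Y(\tau)\le|z_2-z_2^\varepsilon|+2\varepsilon B^*(\tau).
\end{equation}

After $\tau$, switch to the constant action $a^\uparrow$. For $y\in[0,z_2]$ let
$w(y)$ be the left side of \eqref{one}, with $G=V$, under this constant action
and from the initial reserve $y$. The discounted injections are dominated by
the integrable variable $q\int_0^\infty\ee^{-qs}\sup_{u\le s}|X(u)|\dd s$, so
$w$ is bounded.

A L\'evy process with no upward jumps whose paths are not non-increasing enters
$(0,\infty)$ immediately \cite[Theorem VII.1]{Be}. So, almost surely, $T\to0$
as $y\uparrow z_2$, and $L(T)=0$ for $y$ close to $z_2$. By dominated
convergence, $w(y)\to V(z_2)=w(z_2)$.

By the strong Markov property, the left side of \eqref{one} for the switched
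control equals the left side of \eqref{upto} with $w$ in place of $V$. The two
differ by at most $\E[\ee^{-q\tau}|V-w|(Y(\tau))]$. For fixed $t$, the
contribution of $\{\tau\le t\}$ tends to $0$, by \eqref{close} and bounded
convergence. The contribution of $\{\tau>t\}$ is at most
$\ee^{-qt}\sup_{[0,z_2]}|V-w|$. Hence the difference tends to $0$, and
\eqref{one} follows.
\end{proof}

\begin{rem}
Under \eqref{ell}, the comparison in Lemma \ref{exist} and condition
\eqref{area} show that $z_1$ is strictly decreasing and $z_2$ is strictly
increasing in $c$. This is the pattern found numerically in
\cite[Section 5]{WWW} for an uncontrolled Brownian motion.
\end{rem}

To recover the theorem of \cite{WWW}, let $A$ be a single point and let $X$ be
an SNL process with non-monotone paths and finite mean $\mu$. Let $W^{(q)}$ be
its $q$-scale function, $Z(x)=1+q\int_0^xW^{(q)}$ and
$\overline Z(x)=\int_0^xZ$. For $y_1\ge0$ and $y_2\ge y_1+c$, Proposition 3.1
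of \cite{WWW}, which needs no smoothness assumption, states that
\begin{equation}\label{www}
V_{y_1}^{y_2}(x)=\xi(y_1,y_2)Z(x)+\phi\big(\overline Z(x)+\mu/q\big),
\qquad 0\le x\le y_2,
\end{equation}
where
\[
\xi(y_1,y_2)=\frac{y_2-y_1-c-\phi\big(\overline Z(y_2)-\overline Z(y_1)\big)}
{Z(y_2)-Z(y_1)} .
\]

\begin{cor}\label{source}
In this uncontrolled model $\xi$ has a maximizer, and the $(y_1,y_2)$ strategy
is optimal from every initial reserve whenever $(y_1,y_2)$ maximizes $\xi$.
\end{cor}

\begin{proof}
The pair $(z_1,z_2)$ of Theorem \ref{main} maximizes $\xi$, by \eqref{www} at
$x=0$. Let $h(x)$, for all $x\ge0$, be the right side of \eqref{www} with the
maximal value of $\xi$. Then $h=V$ on $[0,z_2]$. For $x\ge z_2$, the inequality
$\xi(z_1,x)\le\xi(z_1,z_2)$ reads $h(x)\ge h(z_1)+x-z_1-c=V(x)$.

For any maximizer $(y_1,y_2)$ we thus have $V_{y_1}^{y_2}=h\ge V$ on $[0,y_2]$,
and so equality holds there. In particular, $V(x)-x$ drops by exactly $c$ from
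$y_1$ to $y_2$. By Theorem \ref{main}(ii), it is then constant on
$[y_2,\infty)$. The same is true of $V_{y_1}^{y_2}(x)-x$, so the two functions
agree everywhere.
\end{proof}

We end this section with two classical models in which an optimal risk control
exists. When $\nu$ is finite, the drift between claims is
$b(a)=\mu(a)+\int r(a,e)\,\nu(\mathrm{d}e)$.

\begin{prop}\label{attain}
Assume (A1)--(A3). Suppose that $\nu$ is finite, that $A$ is a compact metric
space with its Borel $\sigma$-field, and that $\mu$, $\sigma$ and all
$r(\cdot,e)$ are continuous. Suppose also that either (a) \eqref{ell} holds, or
(b) $\sigma\equiv0$ and $\inf_Ab>0$. Then there is a Borel map
$\alpha:[0,z_2]\to A$ such that the $(z_1,z_2)$ strategy with
$a_t=\alpha(U(t-))$, $t>0$, attains $V(x)$ for every $x\ge0$.
\end{prop}

\begin{proof}
We first show that $\max_a\A_aV=qV$ on $[0,z_2]$, with one-sided derivatives at
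the endpoints. In case (a) this is Theorem \ref{main}(iii). In case (b), on
$(0,z_2^\varepsilon)$ we have
\[
\tfrac12\varepsilon^2(V^\varepsilon)''(x)+\max_a\Big\{b(a)(V^\varepsilon)'(x)
+\int\big[V^\varepsilon(x-r(a,e))-V^\varepsilon(x)\big]\nu(\mathrm{d}e)\Big\}
=qV^\varepsilon(x).
\]
The first term has $L^1$ norm at most $\varepsilon^2\phi$. Since the
$V^\varepsilon$ are concave and then convex, \eqref{stab} implies
$(V^\varepsilon)'\to V'$ almost everywhere. Passing to the limit, we get for
almost every $x\in(0,z_2)$
\[
V'(x)=\min_a\frac1{b(a)}\Big\{qV(x)-\int\big[V(x-r(a,e))-V(x)\big]\nu(\mathrm{d}e)\Big\}.
\]
The right side is continuous and $V$ is Lipschitz. So $V\in C^1[0,z_2]$, and the
equation holds everywhere on $[0,z_2]$.

In both cases $\A_aV(x)$ is jointly continuous on $A\times[0,z_2]$, so there is
a Borel maximizer $\alpha(x)$. Put $\alpha(x)=\alpha(z_2)$ for $x>z_2$. We next
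construct the reserve between claims and dividends. In case (b), solve
$y'=b(\alpha(y))$ by inverting $y\mapsto\int_0^y\mathrm{d}u/b(\alpha(u))$. In
case (a), consider the scalar equation
\[
\mathrm{d}Q=\operatorname{sgn}(Q)\,b(\alpha(|Q|))\dd t+|\sigma(\alpha(|Q|))|\dd W .
\]
Its coefficients are bounded and Borel, and its volatility is bounded away from
zero. So it has a weak solution from each starting point, unique in law
\cite[Section 5.5]{KS}, and hence this law is measurable in the starting point.
By Tanaka's formula, $|Q|$ solves the required reflected equation with a scalar
Brownian motion. We take this as the component of $B$ along
$\sigma(\alpha(|Q|))$, and supply the orthogonal components from an independent
Brownian motion.

Restart the construction after every claim and every dividend. These events do
not accumulate. For the resulting strategy, \eqref{ito} holds with $F=V$, with
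equality, and with a vanishing $\mathrm{d}s$ integral. In case (b) this is the
ordinary chain rule. Take expectations and let $t\to\infty$.
\end{proof}

\section{Examples}\label{sec:5}

We first describe models covered by Theorem \ref{main}. We then show that
neither of its two structural assumptions can be dropped.

\begin{exa}[Reinsurance and investment]
Let $E=(0,\infty)$ and $\int y\,\nu(\mathrm{d}y)<\infty$, and let $p>0$ be the
premium rate. An action is a pair $(u,\iota)$. Here $u$ is a continuous
retention function with $0\le u(y)\le y$, chosen from a convex family, and
$\iota\in[0,\bar\iota]$ is the amount held in a stock with drift $\mu_1$ and
volatility $\sigma_1$. Let the reinsurance premium rate $P(u)$ be bounded and
convex in $u$. Then
\[
r((u,\iota),y)=u(y),\qquad \sigma(u,\iota)=(\sigma_0,\sigma_1\iota),\qquad
\mu(u,\iota)=p-P(u)-\int u\dd\nu+\mu_1\iota
\]
satisfy (A1) and (A2). Condition (A3) holds if $P(u)<p$ for some $u$ in the
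family. This covers proportional reinsurance, and also a free choice among all
such treaties.

Suppose that all such treaties are allowed and that
$P(u)=(1+\kappa)\int(y-u(y))\,\nu(\mathrm{d}y)$ with $\kappa\ge0$. Then Theorem
\ref{main}(i) holds with the supremum restricted to excess-of-loss treaties
$u(y)=y\wedge M$, $M\in[0,\infty]$, although these do not form a convex family.
Indeed, under \eqref{ell}, with $H=H_{\theta^*}$ and $x\le z_2$, maximizing
$\A_aH(x)$ over $u$ amounts to maximizing
\[
v\mapsto H(x-v)+(1+\kappa)vH'(x)
\]
over $[0,y]$ for each $y$. By Proposition \ref{shape} and $H'(x)\ge0$, the set
of $v\ge0$ at which this function has a non-negative derivative is an interval
from $0$ to some $M(x)\le\infty$. So $y\wedge M(x)$ is a maximizer. The map
$\alpha$ in Lemma \ref{near} can therefore use excess-of-loss treaties only,
and for $a^\uparrow$ we can take $M=\infty$.
\end{exa}

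In the next two examples $\sigma=0$, $\nu$ is finite, and $X$ is non-decreasing
between jumps. The chain rule then gives \eqref{ito} for any continuous
piecewise linear $F$ with $F'\le\phi$ and $F(y)-F(x)\ge y-x-c$ for
$y\ge x\ge0$, where $F'$ is the right derivative. If also $(\A_a-q)F\le0$ on
$[0,\infty)$ for all $a$, then $V\le F$.

\begin{exa}[Upward jumps]\label{up}
Let $A=[0,20]$, $q=3$, $c=9$ and $\phi=40$. Three types of jump arrive, each at
rate $1$. Under the action $a$ they change the reserve by
\[
a-20,\qquad 99a-20,\qquad 2100-100a .
\]
There is no drift between jumps, so $\mu\equiv2060$. All our assumptions hold
except $r\ge0$. We show that every pair $(z_1,z_2)$ loses at least $1/2$ from
one of the initial reserves $19$ and $20$.

Put $F(x)=x+2015/3+g(x)$, where
\[
g(x)=9+39x\quad(x\le0),\qquad g(x)=(9-x/2)^++(2-2|x-20|)^+\quad(x\ge0).
\]
Then $F'\le40$, and $0\le g\le9$ on $[0,\infty)$. For $x\ge0$,
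\[
(\A_a-q)F(x)=45-3x-6g(x)+\Sigma,\qquad \Sigma=g(x+a-20)+g(x+99a-20)\le18 .
\]
Let $x\le19.5$ and $s=20-x\ge1/2$. If $a<s/2$, the first argument in $\Sigma$ is
below $-1/4$, where $g<0$. If $a\ge s/2$, the second argument exceeds $21$,
where $g=0$. So $\Sigma\le9$ for $x\le19.5$. Since $g(x)\ge9-x/2$ for $x\ge0$
and $g(x)\ge(21-x)/2$ for $x\ge19.5$, we obtain $(\A_a-q)F\le0$. Hence
$V\le F$. We also have $(\A_a-q)F(19)\le-3$.

Starting from $0$, use $a=20$ and pay out every positive jump at once. This
gives $V(0)\ge(1951+91)/3=F(0)$, and hence $V(19)\ge10+V(0)=F(19)$. Starting
from $20$, use $a=0$ until the first jump, pay out any positive reserve, and
continue as from $0$. This gives
\[
V(20)\ge\tfrac16\big(3V(0)+2111\big)=4153/6 .
\]
If $z_2\le20$, a dividend is paid at once from the reserve $20$, so
\[
V_{z_1}^{z_2}(20)\le11-z_1+F(z_1)\le4150/6\le V(20)-\tfrac12 .
\]
If $z_2>20$, the reserve started from $19$ stays there for an exponential time
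of rate $3$. The expected discounted length of this period is $1/6$. By
\eqref{ito}, $V_{z_1}^{z_2}(19)\le F(19)-3/6=V(19)-1/2$.
\end{exa}

\begin{exa}[A non-convex menu]\label{nonconvex}
Let $A=\{0,1\}$, $q=1$, $c=1/2$ and $\phi=1000$. Under action $0$ the reserve
is constant. Under action $1$ it has drift $24$, and claims of size $4$ arrive
at rate $1$. Thus $\mu(a)=20a$ and $r=4a$, and only the convexity of $A$ fails.
We show that no pair $(z_1,z_2)$ gives the optimal value from both $1$ and $4$.

Put $F(x)=x+24\big((x-2)^+\wedge1\big)$ for $x\ge0$, and $F(x)=\phi x$ for
$x<0$. On $[0,\infty)$ we have $(\A_0-q)F=-F\le0$. Also
$(\A_1-q)F\le600-1000$ on $[0,3]$, and $(\A_1-q)F\le24-F<0$ on $(3,\infty)$.
Hence $V\le F$.

If $z_2\le2$, then $V_{z_1}^{z_2}(4)\le4-z_1-c+F(z_1)=7/2$. On the other hand,
one can use action $1$ until the first claim time $\tau$, pay out everything,
and then use action $0$. This gives
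$V(4)\ge\E[\ee^{-\tau}(24\tau-1/2)]=23/4$.

If $z_2>2$, no dividend is paid from the initial reserve $1$ before level $2$
is reached. Put $\tilde F(x)=2(x-1)^+$ for $x\ge0$, and $\tilde F(x)=\phi x$
for $x<0$. Then $(\A_a-q)\tilde F\le0$ on $[0,2]$, and $\tilde F(2)=F(2)$.
Apply \eqref{ito} with $\tilde F$ until level $2$ is reached, and with $F$
afterwards. This gives $V_{z_1}^{z_2}(1)\le\tilde F(1)=0$. Paying out at once
and then using action $0$ gives $V(1)\ge1/2$.
\end{exa}

\end{document}
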